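# Managing Procurement Auction Failure without a Price Benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reserve price requires the government to know what a contract should cost. A two-bid requirement does not, but it can shut down entry. This paper shows that the government can choose the probability of auction failure and leave the bidders to find the reserve price. Firms are risk-neutral, have independent private costs, pay to enter, and know the market primitives. For symmetric firms, we give a first-price format that depends only on the failure target and the number of potential bidders. Its unique symmetric equilibrium reproduces the reserve price auction that meets the target exactly, for every entry cost and level of signal informativeness. For asymmetric firms, a proportional bid fee with a loose bid ceiling nearly meets or beats the target in every equilibrium, and the bound on its expected outlay does not depend on the ceiling.

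**Keywords:** Procurement auctions; bid requirements; reserve price; endogenous entry; detail-free implementation

**JEL Classification:** D44; D82; H57

## 1. Introduction

A government that receives a single bid has nothing to compare it with. It can cancel such auctions, as a bid requirement does, or it can fix a reserve price in advance. Ma, Marmer, and Xu (2025), henceforth MMX, compare the two rules when entry is costly. They prove that a bid requirement stops entry altogether once firms have precise signals about their costs, and they find large gains from reserve prices in Texas highway auctions.

MMX also explain why these gains are hard to collect: the government may have no reliable benchmark for the price. In their data, the engineer's estimate is prepared months before bidding and is not enforced. This raises a question that their comparison leaves open. Can a government that knows nothing about costs, signals, or entry costs obtain the outcome of a well-chosen reserve price?

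Our main finding is that, with symmetric risk-neutral firms, it can obtain exactly the reserve price that meets any given failure target. Each bidder submits an ordinary bid and a *sole-source quote*. A firm that bids alone receives the contract at its own quote. Otherwise the lowest bid wins, and each bidder is charged for quoting above a rival and rewarded for quoting slightly below. In the unique symmetric equilibrium, every firm quotes the reserve price that an informed government would need in order to meet the target. No charge is paid in that equilibrium.

The intuition is that a higher quote is a bet on being alone. It gains a dollar when no rival bids and loses $\varphi$ dollars when one does, where $\varphi$ is the charge rate. Firms therefore want to raise their quotes whenever the odds of being alone exceed $\varphi$. Higher quotes attract entry, and quotes settle where the odds equal $\varphi$. The entry cost is sunk before anyone quotes, yet it is priced correctly through its effect on participation.

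The threat of a charge is necessary. A format with no benchmark and no charges must either never pay a sole bidder or make every firm enter. This gives a rationale for bid requirements. We derive the least liability that firms must bear, and our format comes arbitrarily close to it.

A simpler rule works approximately and extends to asymmetric firms. Run a first-price auction with a very loose ceiling, accept sole bids, and charge every bidder a fixed fraction $\gamma$ of its bid. With independent firms, every equilibrium has a failure probability of at most about $\gamma^{n/(n-1)}$, where $n$ is the number of potential bidders. Expected outlay is at most $1+\log(1/\gamma)$ times an upper quantile of the second-lowest break-even price, however loose the ceiling.

The paper contributes to the literature on auctions with entry (Samuelson, 1985; Levin and Smith, 1994; Marmer, Shneyerov, and Xu, 2013). Our payoff equivalence and efficiency arguments follow Myerson (1981), Levin and Smith (1994), and Gentry, Li, and Lu (2017). Ehrhart, Fleck, and Ott (2026) show that another response to low competition, reducing the volume awarded, also destroys entry.

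The closest work on uninformed designers is Caillaud and Robert (2005), who use the knowledge of a fixed set of bidders to implement the optimal auction. Dhangwatnotai, Roughgarden, and Yan (2015) use one bid as the reserve price for others, and Hartline, Johnsen, and Li (2025) study auctions that are robust to scale. These approaches rely on rivals being present, whereas our problem is their absence. Palazzotto and Cristi (2026) show, without entry costs, that regular random caps based only on the cost range become arbitrarily inefficient as the range widens. We allow charges, tolerate some failure, and use a weaker cost benchmark, so our bounds do not conflict with theirs.

Two ingredients are borrowed. Letting agents name the prices that others face goes back to Walker (1981), and Varian (1994) combines this with a penalty for disagreement. Charging a firm in proportion to a price it declares is the self-assessed tax of Harberger (1965); see Weyl and Zhang (2022). To our knowledge, using such charges to fix auction participation, and thereby discover the reserve price, is new.

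Section 2 sets up the model. Sections 3 and 4 analyze the two formats, Section 5 relates the first to the estimates of MMX, and Section 6 concludes. Proofs are in the Appendix.

## 2. Model and auction formats

### 2.1. Model

There are $n\ge2$ risk-neutral firms. Each independently draws a cost $V$ and a signal $S$ from a common distribution, with $S$ uniform on $[0,1]$. A firm sees $S$ and may pay $\kappa>0$ to enter and learn $V$. An entrant then bids or abstains, without observing its rivals. The firms know the distribution and $\kappa$. The government knows only $n$.

**Assumption 2.1.**

(i) The CDF $F$ of $V$ is continuous and strictly increasing on its support $[\underline v,\overline v]\subset(0,\infty)$.

(ii) The conditional CDF $F(v\mid s)$ is nonincreasing in $s$, and the conditional distribution is weakly continuous in $s$.

This covers the smooth copulas of MMX, as well as uninformative and perfectly informative signals.

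A *format* maps the submitted messages, anonymously and possibly at random, to an award and to net payments for those who submit. The auction *fails* if no award is made. *Outlay* is the government's expected total net payment.

As in MMX, a *symmetric equilibrium* has an entry cutoff $p$: a firm enters when $S\le p$. We allow mixed bidding, require expected payments to be finite, and identify strategies that agree almost surely. Let $u(v)\ge0$ denote the supremum of the expected profits available to an entrant with cost $v$, gross of $\kappa$. Let $a$ be the probability that a given firm bids. A bidder is then alone with probability $x_0:=(1-a)^{n-1}$.

### 2.2. Reserve price format

Define
$$G(v\mid p):=\int_0^pF(v\mid s)\,ds,\qquad \Lambda(v\mid p):=1-G(v\mid p).$$
Under a reserve price $r$, which may exceed $\overline v$, entrants bid when $V\le r$, the lowest-cost bidder wins, and
$$u(v)=\int_{\min\{v,r\}}^r\Lambda^{n-1}(t\mid p)\,dt.\tag{2.1}$$
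The marginal entrant's expected revenue is $R(p,r):=\int_0^rF(v\mid p)\Lambda^{n-1}(v\mid p)\,dv$, and the cutoff satisfies
$$R(p,r)\ge\kappa\ \text{ if }p>0,\qquad R(p,r)\le\kappa\ \text{ if }p<1.\tag{2.2}$$

We say that an equilibrium of another format *reproduces the reserve price $r$* if it has the same cutoff, set of bidders, winner, and profits (2.1). It then has the same failure probability and outlay.

**Proposition 2.1.** *Suppose that Assumption 2.1 holds. Then (2.2) has a unique solution $p(r)$. The bidding probability $a(r):=G(r\mid p(r))$ is continuous and nondecreasing, and it is strictly increasing wherever $0<a(r)<1$. Moreover, $a(\underline v)=0$ and $a(r)\to1$ as $r\to\infty$.*

Fix a failure target $\delta\in(0,1)$, and set
$$\alpha:=1-\delta^{1/n},\qquad\gamma:=\delta^{(n-1)/n},\qquad\varphi:=\frac{\gamma}{1-\gamma}.$$
Exactly one reserve price $r^*$ has failure probability $\delta$, namely the solution of $a(r^*)=\alpha$. Write $p^*:=p(r^*)$. Computing $r^*$ requires all the primitives, whereas $\gamma$ and $\varphi$ depend only on $\delta$ and $n$.

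### 2.3. Formats without a benchmark

Call a format *scale-free* if, for every $\lambda>0$, there is a rescaling $m\mapsto\lambda m$ of messages that, when applied to all bidders, preserves the award and multiplies all payments by $\lambda$. The bid requirement format is scale-free, and the reserve price format is not.

Let $t(m)$ be the expected net payment to a sole bidder who sends $m$. The format has *liability at most $\ell\ge0$* if a bidder who sends a message with $t(m)>0$ never owes the government more than $\ell\,t(m)$.

**Proposition 2.2.** *Suppose that Assumption 2.1 holds, and consider a scale-free format with liability at most $\ell$.*

*(a) If $t(m)\le0$ for all $m$, zero entry is an equilibrium.*

*(b) Otherwise, every symmetric equilibrium has $x_0\le\ell/(1+\ell)$.*

*In particular, if its unique symmetric equilibrium reproduces $r^*$, then $\ell\ge\varphi$.*

A government that never charges bidders has $\ell=0$. It must either refuse to pay sole bidders and risk certain failure, or induce all firms to enter, at an outlay of at least $n\kappa$.

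## 3. Sole-source quote format

Fix $\varepsilon\in(0,\varphi]$ and an interval $Z\subset(0,\infty)$. Each bidder submits a bid $b_i>0$ and a quote $z_i\in Z$.

- If there is one bidder, it receives the contract at the price $z_i$.
- If there are several, each bidder $i$ is assigned the quote $y_i$ of a uniformly drawn rival bidder. The lowest bid wins, with ties broken uniformly, and the winner is paid $\min\{b_i,y_i\}$. Every bidder pays the possibly negative charge
$$c(z_i,y_i):=\varphi\,(z_i-y_i)+\varepsilon\left(\sqrt{z_i}-\sqrt{y_i}\right)^2.$$

With $Z=(0,\infty)$, the format is scale-free. Since
$$c(z,y)=(\varphi+\varepsilon)z-2\varepsilon\sqrt{zy}-(\varphi-\varepsilon)y,\tag{3.1}$$
its liability is at most $\varphi+\varepsilon$.

**Proposition 3.1.** *Suppose that Assumption 2.1 holds and that $Z$ is $(0,\infty)$ or any other interval containing $r^*$. The sole-source quote format has a unique symmetric equilibrium. It reproduces the reserve price $r^*$, and hence fails with probability exactly $\delta$. Every bidder quotes $r^*$, all charges are zero, and a bidder with cost $v$ bids*
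$$\beta(v)=v+\int_v^{r^*}\frac{H(t)}{H(v)}\,dt,\qquad H(v):=\Lambda^{n-1}(v\mid p^*)-\gamma.\tag{3.2}$$

Zero entry is not an equilibrium, even when signals are perfect. Since $Z$ may be compact, this does not rely on unbounded quotes. Since $\varepsilon$ is arbitrary, the liability bound in Proposition 2.2 is sharp. The cap $y_i$ on the winner's price never binds. Its role is to exclude equilibria with unbounded bids of the kind found by Baye and Morgan (1999).

The result also applies conditionally on any project characteristic that the firms observe and the government does not. Quotes adjust project by project, and each project fails with probability $\delta$.

The next result compares this outcome with formats that may be tailored to the primitives.

**Proposition 3.2.** *Suppose that Assumption 2.1 holds. Among all symmetric equilibria of all formats with failure probability at most $\delta$, the equilibrium in Proposition 3.1 minimizes:*

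*(a) the expected sum of production and entry costs;*

*(b) outlay, if $V$ and $S$ are independent and $p^*<1$;*

*(c) outlay, if $V=F^{-1}(S)$ and $F$ has a positive continuous density $f$ with $v+F(v)/f(v)$ nondecreasing.*

In cases (b) and (c), therefore, knowing the primitives would save the government nothing. For intermediate signals, an informed government may save on firms' rents by distorting entry.

## 4. Bid fee format

We now consider a format with a single price. Bids lie in $(0,B]$ for a finite ceiling $B$. The lowest bid wins and is paid, even if it is the only one, and ties are broken uniformly. Every bidder pays the fee $\gamma b$ on its own bid $b$. The ceiling is meant to be a gross overestimate of the price.

### 4.1. Symmetric firms

**Proposition 4.1.** *Suppose that Assumption 2.1 holds and $B\ge r^*/(1-\gamma)$. The bid fee format has a unique symmetric equilibrium. It reproduces the reserve price $r_B<r^*$ that uniquely solves*
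$$(1-a(r))^{n-1}(1-r/B)=\gamma.\tag{4.1}$$
*Its failure probability lies between $\delta$ and $\delta(1-r^*/B)^{-n/(n-1)}$, and $r_B\to r^*$ as $B\to\infty$.*

For example, with $n=10$ and $\delta=5\%$, the fee is about $6.7\%$ of the bid. A ceiling ten times $r^*$ gives a failure probability below $5.7\%$. The drawback is that bids are inflated to cover the fee and extend all the way to $B$. Losing bidders bear a risk that is absent from the equilibrium of Section 3.

### 4.2. Asymmetric firms

We now drop Assumption 2.1 and symmetry. The pairs $(V_i,S_i)$ are independent across firms, and each $V_i$ is positive with finite mean. The distributions and the entry costs $\kappa_i\ge0$ are otherwise arbitrary. Define the break-even price
$$W_i:=\max\{V_i,\ \kappa_i+\mathrm E[V_i\mid S_i]\},$$
and let $W_{(2)}$ be the second-lowest of these prices.

**Proposition 4.2.** *In this setting, the bid fee format has a Bayes–Nash equilibrium, possibly mixed, for every $B$. Let $w$ satisfy $\Pr[W_{(2)}>w]<\gamma$. In every such equilibrium,*
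$$\Pr[\text{failure}]\le\left(\gamma+\frac wB\right)^{n/(n-1)}\qquad\text{and}\qquad\text{outlay}\le\left(1+\log\frac1\gamma\right)w.$$

The first bound tends to $\delta$ as the ceiling grows, while the second does not involve the ceiling. The government need not know $w$.

The logarithm cannot be removed. In the symmetric model, a symmetric equilibrium with failure probability $\delta$ has outlay at least $n\alpha\kappa$, which tends to $\kappa\log(1/\delta)$ as $n$ grows. One can take $w=\overline v+\kappa$ there, and $\overline v$ may be small relative to $\kappa$.

## 5. Format comparisons

By Proposition 3.1, the reserve price counterfactuals of MMX are also counterfactuals for the quote format. Table 1 takes the outcomes from their Table 3, where the reserve price is the engineer's estimate, and adds the charge rate that implements each. No new estimation is involved.

**Table 1.** Failure probabilities and expected prices conditional on an award, with prices as fractions of the engineer's estimate

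| $n$ | Bid requirement: failure | Bid requirement: price | Rate $\varphi$ | Quotes: failure | Quotes: price |
|---|---|---|---|---|---|
| 9 | 0.480 | 0.958 | 0.43 | 0.259 | 0.921 |
| 10 | 0.442 | 0.948 | 0.38 | 0.239 | 0.915 |
| 12 | 0.508 | 0.938 | 0.35 | 0.227 | 0.908 |
| 13 | 0.116 | 0.897 | 0.15 | 0.111 | 0.874 |
| 14 | 0.084 | 0.882 | 0.12 | 0.088 | 0.862 |

The prices depend on the estimated primitives, but the link between $\varphi$ and failure does not. For $n=10$, MMX find that the bid requirement fails with certainty once the rank correlation of costs and signals exceeds about $0.72$. With $\varphi=0.38$, the quote format fails with probability about $0.24$ at every correlation.

## 6. Conclusion

Controlling auction failure does not require a price benchmark, provided that bidders can be charged. The choice resembles that between prices and quantities in Weitzman (1974). A reserve price fixes the maximum price and lets failure absorb the government's errors. The formats studied here target failure and let the price adjust.

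The results rely on risk neutrality and on competitive behavior, and the quote format has been analyzed only in symmetric equilibria. A cartel could raise its members' quotes together without incurring any charge. How to protect the format against collusion remains open.

## Appendix A. Proofs of the main results

**Proof of Proposition 2.1.** The function $G$ is continuous. By weak continuity and dominated convergence, so is $R$, and $R$ is nondecreasing in $r$. If $p<p'$, then $F(v\mid p)\ge F(v\mid p')$, and $\Lambda(v\mid p)>\Lambda(v\mid p')$ wherever $F(v\mid p')>0$. Thus $R$ is nonincreasing in $p$, strictly so where it is positive.

It follows that (2.2) has a unique solution, which is nondecreasing in $r$. Its graph is closed, so it is continuous. Hence $a(\cdot)$ is continuous and nondecreasing. Clearly $a(\underline v)=0$. For $r>\overline v$ we have $R(p,r)\ge(r-\overline v)(1-p)^{n-1}$, so $a(r)=p(r)\to1$.

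For strictness, let $r<r'$ with $0<a(r)<1$, and write $p=p(r)>0$ and $p'=p(r')$. By (2.2), both $F(r\mid p)$ and $F(r'\mid p')$ are positive.

- If $p'>p$, then $a(r')\ge a(r)+(p'-p)F(r'\mid p')>a(r)$.
- If $p'=p=1$, then $a(r')=F(r')>F(r)=a(r)$.
- If $p'=p<1$, the integrand of $R$ is positive just above $r$. Then $R(p,r')>R(p,r)=\kappa$, contradicting (2.2). ∎

**Proof of Proposition 2.2.** In case (a), a sole entrant earns at most zero and cannot recover $\kappa$. In case (b), take $m$ with $t(m)>0$. Sending $\lambda m$ earns at least
$$\lambda\,t(m)\,\big(x_0-\ell(1-x_0)\big)-\overline v.$$
This must be bounded above in $\lambda$, so $x_0\le\ell(1-x_0)$. Finally, uniqueness of an equilibrium that reproduces $r^*$ excludes (a), and that equilibrium has $x_0=\gamma$. ∎

Two lemmas serve both formats.

**Lemma A.1.** *Under Assumption 2.1, if a sole bidder can secure a net payment of $r^*$, every symmetric equilibrium has $a>0$.*

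*Proof.* Suppose $a=0$. Then $u(v)\ge(r^*-v)^+$. For $s<p^*$,
$$\mathrm E[u(V)\mid S=s]\ge\int_0^{r^*}F(v\mid p^*)\,dv>R(p^*,r^*)\ge\kappa,$$
because $\Lambda(v\mid p^*)<1$ wherever $F(v\mid p^*)>0$. These firms enter, and they bid when $V<r^*$. Thus $a\ge\alpha$, a contradiction. ∎

**Lemma A.2.** *Suppose that Assumption 2.1 holds and that the lowest bid always wins. Consider a symmetric equilibrium in which $a>0$, bids are atomless, and $u$ has a zero on $[0,\infty)$. It reproduces the reserve price $r$, where $r$ is the smallest zero of $u$.*

*Proof.* Each message gives a profit that is affine in $v$, with slope equal to minus its winning probability. That probability lies in $[x_0,1]$. Hence $u$ is convex and nonincreasing, and $x:=-u'_+$ is nonincreasing with values in $[x_0,1]$ on $(0,r)$. Since $V$ is atomless, a bidder's equilibrium winning probability is almost surely $x(V)$. Since bids are atomless, this probability is distributed as $(1-T)^{n-1}$, with $T$ uniform on $[0,a]$. In particular, it is almost surely positive.

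Entrants with $V<r$ bid, because $u(V)>0$. Entrants with $V>r$ almost surely abstain: a message that breaks even at $V$ and wins with positive probability would give $u(r)>0$. Therefore $a=G(r\mid p)$, and $G(V\mid p)$ is uniform on $[0,a]$ among bidders.

Among bidders, then, $x(V)$ and $\Lambda^{n-1}(V\mid p)$ are nonincreasing functions of $V$ with the same distribution. They agree almost surely, and their common values are dense in $[x_0,1]$. They must also agree at every $v\in(0,r)$. Otherwise, a point whose common value lies strictly between $x(v)$ and $\Lambda^{n-1}(v\mid p)$ would lie both above and below $v$.

Thus the lowest-cost bidder wins almost surely, and integration gives (2.1). The revenue from entry, $\int_0^rF(v\mid s)\Lambda^{n-1}(v\mid p)\,dv$, is continuous and nonincreasing in $s$. Optimal entry is therefore equivalent to (2.2). ∎

**Proof of Proposition 3.1.** *Uniqueness.* By Lemma A.1, $x_0<1$. Let $Y$ be the assigned rival quote, conditional on there being a rival. The profit from $(b,z)$ at cost $v$ is
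$$x_0(z-v)-(1-x_0)\,\mathrm E\,c(z,Y)+(1-x_0)\,\mathrm E\big[(\min\{b,Y\}-v)\mathbf 1(b\text{ wins})\big].$$
The terms involving $z$ depend on neither $b$ nor $v$, and by (3.1) they are strictly concave. All bidders therefore choose the same quote $\zeta$. The derivative of profit in $z$ at $\zeta$ is
$$x_0-\varphi(1-x_0)=(1+\varphi)(x_0-\gamma).\tag{A.1}$$

At $z=\zeta$, profit is
$$x_0(\zeta-v)+(\min\{b,\zeta\}-v)\,Q(b),\tag{A.2}$$
where $Q(b)$ is the probability of having a rival and winning. If bids had an atom at $b$, then $Q(b-)>Q(b)>Q(b+)$. A bidder at the atom would gain from a slightly lower bid if $v<\min\{b,\zeta\}$, and from a slightly higher one if $v>\min\{b,\zeta\}$. Equality has probability zero, so bids are atomless.

By (A.2), $u(\zeta)=0$. Lemma A.2 shows that the equilibrium reproduces some reserve price $r\le\zeta$. There are two cases.

- If $x_0>0$, bidding $b=v$ gives $u(v)\ge x_0(\zeta-v)>0$ for $v<\zeta$. Hence $r=\zeta$ and $x_0=(1-a(\zeta))^{n-1}$.
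- If $x_0=0$, then $a(r)=1$, so $\zeta\ge r>r^*$.

In both cases, Proposition 2.1 implies that (A.1) has the sign of $r^*-\zeta$. Unless $\zeta=r^*$, a small move of the quote toward $r^*$ is feasible and profitable. Thus $r=\zeta=r^*$ and $x_0=\gamma$.

A bidder with cost $v$ now has $Q=H(v)$, which is almost surely positive. Equating (A.2) with (2.1) gives $\min\{b,r^*\}=\beta(v)$. Since $H$ is continuous and nonincreasing with $H(r^*)=0$, we have $\beta(v)<r^*$. Hence $b=\beta(v)$.

*Existence.* Let rivals use the stated strategies. The null set of costs $v\le r^*$ with $H(v)=0$ may bid $r^*$. Then $x_0=\gamma$, so the quote $r^*$ is optimal by (A.1) and concavity.

Integration by parts shows that $\beta(v)$ is the mean of $t$ under the normalized measure $-dH$ on $(v,r^*]$. It is therefore a continuous, strictly increasing function of $G(v\mid p^*)$. The bid $\beta(v')$ has $Q=H(v')$, and its contribution to (A.2) is
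$$(v'-v)H(v')+\int_{v'}^{r^*}H(t)\,dt\le\int_{\min\{v,r^*\}}^{r^*}H(t)\,dt,$$
with equality at $v'=v$. Bids below the range of $\beta$ lower the price without raising $Q$, and bids above it have $Q=0$. Thus $\beta$ is optimal for $v<r^*$, and abstention is optimal for $v>r^*$. Profits are given by (2.1), so $p^*$ is an optimal cutoff. ∎

**Proof of Proposition 3.2.** Take a symmetric equilibrium with cutoff $p$, award probability $P\ge1-\delta$, and expected production and entry costs $D$.

(a) The winner's cost is at least the lowest cost among entrants, so
$$r^*P-D\le\Phi(p):=\int_0^{r^*}\big(1-\Lambda^n(v\mid p)\big)\,dv-np\kappa.$$
Since $\Phi'(p)=n(R(p,r^*)-\kappa)$, the function $\Phi$ is maximized at $p^*$. Hence $D\ge r^*(1-\delta)-\Phi(p^*)$, with equality under the reserve price $r^*$.

(b) Outlay equals $D$ plus the firms' expected net profits, which are nonnegative. Under independence and $p^*<1$, these profits are zero at $r^*$. Now apply (a).

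(c) Let $v_p:=F^{-1}(p)$ and $J(v):=v+F(v)/f(v)$. An entrant's winning probability is $-u'(v)$ almost everywhere. Integrating by parts, outlay is
$$n\int_{\underline v}^{v_p}(u-vu')f\,dv=np\,u(v_p)+\mathrm E\big[J(V_{\rm winner})\mathbf 1(\text{award})\big].$$
The failure constraint gives $p\ge\alpha$, and entry gives $u(v_p)\ge\kappa$. The first term is thus at least $n\alpha\kappa$.

Let $V_{(1)}$ be the lowest of all $n$ costs. The event $\{V_{(1)}\le F^{-1}(\alpha)\}$ has probability $1-\delta$, and $J$ is positive and nondecreasing. The second term is therefore at least $\mathrm E[J(V_{(1)})\mathbf 1(V_{(1)}\le F^{-1}(\alpha))]$.

Under $r^*$, condition (2.2) implies that every entrant's cost is below $r^*$. So $p^*=\alpha$ and $u(v_{p^*})=\kappa$, and both bounds are attained. ∎

**Proof of Proposition 4.1.** On $[0,B]$, the left side of (4.1) falls continuously from $1$ to $0$, strictly where positive. So $r_B$ is unique. Since $(1-a(r_B))^{n-1}>\gamma$, we have $r_B<r^*$. Also $a(r_B)>0$, as otherwise $r_B=(1-\gamma)B\ge r^*$. The failure probability under $r_B$ is $\delta(1-r_B/B)^{-n/(n-1)}$. This gives the stated bounds and, by Proposition 2.1, the limit.

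*Uniqueness.* Lemma A.1 gives $a>0$. A bid $b$ with winning probability $x$ earns $(b-v)x-\gamma b$. Any submitted bid therefore satisfies
$$x\ge\gamma\qquad\text{and}\qquad b-v\ge\gamma b>0.\tag{A.3}$$
Undercutting an atom would be profitable, so bids are atomless. Since $u(B)=0$, Lemma A.2 shows that the equilibrium reproduces some reserve price $r$.

Write $x(v)=\Lambda^{n-1}(v\mid p(r))$. The bid $b$ at cost $v$ satisfies
$$b\,(x(v)-\gamma)=u(v)+vx(v)=rx_0+\int_v^rt\,d(-x(t)).\tag{A.4}$$
Let equilibrium bids increase to the top $\bar b$ of their support. Then $x(v)\to x_0$, and (A.4) gives $\bar b(x_0-\gamma)=rx_0$. This forces $x_0>\gamma$. A firm with cost $r$ that bids $B$ earns $(B-\bar b)(x_0-\gamma)$, which cannot exceed $u(r)=0$. Thus $\bar b=B$, which yields (4.1). Equation (A.4) determines the bids.

*Existence.* Take $r=r_B$ and define bids by (A.4). Since $rx_0=B(x_0-\gamma)$, the bid at $v$ is a weighted average of $B$, with weight $x_0-\gamma$, and of the costs in $(v,r]$, with weights $-dx$. It is a continuous, strictly increasing function of $G(v\mid p(r))$ and equals $B$ at $r$.

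Imitating the cost $v'\le r$ earns $u(v')+(v'-v)x(v')\le u(v)$, by convexity of (2.1). Bids below the equilibrium range win surely and earn less than the lowest equilibrium bid. Bidding is therefore optimal, and so is the cutoff $p(r_B)$. ∎

**Proof of Proposition 4.2.** Fix an equilibrium. For firm $i$, let $a_i$ be its bidding probability and $x_i(b)$ its winning probability with the bid $b$. Define
$$M_i(b):=b\,(x_i(b)-\gamma),\qquad x_{0i}:=\prod_{j\ne i}(1-a_j).$$
Its profit is $M_i(b)-vx_i(b)$, and submitted bids again satisfy (A.3).

*Step 1: some firm $k$ has $x_{0k}\ge\gamma$.* This is immediate if no one bids. Otherwise, let $\bar b$ be the top of the union of the bid supports. Two firms cannot both have an atom there. If they did, (A.3) and independence would give a positive probability of a tie for the lowest bid at $\bar b$, and undercutting would pay.

Let $k$ be the firm with an atom at $\bar b$ or, if there is none, a firm whose support reaches $\bar b$. Along $k$'s equilibrium bids equal to or approaching $\bar b$, its winning probability tends to $x_{0k}$. The claim follows from (A.3).

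*Step 2: all firms can secure the same expected payment.* Let $X(b)$ be the probability that no firm bids strictly below $b$, and set
$$\mu:=\sup_{0<b\le B}b\,(X(b)-\gamma)>0.$$
We claim that $\sup_bM_i(b)=\mu$ for every $i$. For $b'<b$ we have $x_i(b')\ge X(b)$. Letting $b'\uparrow b$ shows that the supremum is at least $\mu$.

Conversely, let $\underline b_i$ be the bottom of $i$'s bid support, or $B$ if $i$ never bids. For $b\le\underline b_i$ we have $x_i(b)\le X(b)$, so $M_i(b)\le\mu$. For $b>\underline b_i$, take an equilibrium bid $b'\in[\underline b_i,b)$ of firm $i$. It is optimal at some positive cost, and $x_i(b')\ge x_i(b)$. Hence
$$M_i(b)\le M_i(b')\le b'\,(X(\underline b_i)-\gamma).$$
Letting $b'\to\underline b_i$ gives $M_i(b)\le\mu$.

*Step 3: $\mu\le w$.* By Step 2, firm $j$ strictly prefers to enter if $\kappa_j+\mathrm E[V_j\mid S_j]<\mu$. Having entered, it strictly prefers to bid if $V_j<\mu$. Thus $1-a_j\le\Pr[W_j\ge\mu]$. If $\mu>w$, Step 1 and independence give
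$$\gamma\le x_{0k}\le\Pr[W_j>w\text{ for all }j\ne k]\le\Pr[W_{(2)}>w]<\gamma,$$
a contradiction.

*Step 4: the bounds.* For every $i$, we have $B(x_{0i}-\gamma)\le M_i(B)\le w$. The failure bound follows from $\prod_ix_{0i}=\Pr[\text{failure}]^{n-1}$. Each submitted bid costs the government at most $w$ in expectation, and the expected number of bids is
$$\sum_ia_i\le1-\sum_{j\ne k}\log(1-a_j)\le1+\log(1/\gamma).$$
This proves the outlay bound.

*Step 5: existence.* We use the standard method of refining a bid grid and excluding ties in the limit, as in Athey (2001). Describe a strategy as a kernel from $(s,v)$ to the compact set $[0,B]\cup\{\text{abstain},\text{stay out}\}$, with the probability of staying out independent of $v$. These kernels form a convex, compact, metrizable set in the weak topology of Young measures.

Restrict bids to $\{B/h,2B/h,\dots,B\}$. By independence, payoffs are then continuous and affine in each strategy. A game with such payoffs and compact convex strategy sets in locally convex spaces has an equilibrium (Glicksberg, 1952). These equilibria satisfy (A.3). Take a convergent subsequence as $h\to\infty$. The limit has $b\ge v>0$ almost surely.

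Suppose that two firms' limit bids share an atom at $b$. Then there is $\eta>0$ such that, for every short open interval $I\ni b$ and all large $h$, each bids in $I$ with probability at least $\eta$. By (A.3), with probability at least $\gamma\eta^2$, both bid in $I$ and no other firm bids below $I$. At least one of the two loses in that event.

One of them therefore raises its winning probability by at least $\gamma\eta^2/2$ by moving its bids in $I$ to the grid point just below $I$. By (A.3), it gains at least
$$\tfrac12\gamma^2\eta^2\inf I-|I|-B/h,$$
which is positive for short $I$ and large $h$. This contradiction shows that ties have probability zero in the limit, so equilibrium payoffs converge.

Finally, take any deviation against the limit. Replace bids below cost and very small bids by abstention, and round the rest down to finitely many points that are not atoms of rivals' bids. This loses arbitrarily little. The resulting payoff is a limit of payoffs available in the grid games, so it cannot exceed the limiting equilibrium payoff. ∎

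## References

Athey, S. (2001): "Single Crossing Properties and the Existence of Pure Strategy Equilibria in Games of Incomplete Information," *Econometrica*, 69.

Baye, M. R., and J. Morgan (1999): "A Folk Theorem for One-Shot Bertrand Games," *Economics Letters*, 65.

Caillaud, B., and J. Robert (2005): "Implementation of the Revenue-Maximizing Auction by an Ignorant Seller," *Review of Economic Design*, 9.

Dhangwatnotai, P., T. Roughgarden, and Q. Yan (2015): "Revenue Maximization with a Single Sample," *Games and Economic Behavior*, 91.

Ehrhart, K.-M., A.-K. Fleck, and M. Ott (2026): "A Small Volume Reduction That Melts Down the Market: Auctions with Endogenous Rationing," *European Economic Review*, 189.

Gentry, M., T. Li, and J. Lu (2017): "Auctions with Selective Entry," *Games and Economic Behavior*, 105.

Glicksberg, I. L. (1952): "A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points," *Proceedings of the American Mathematical Society*, 3.

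Harberger, A. C. (1965): "Issues of Tax Reform for Latin America," in *Fiscal Policy for Economic Growth in Latin America*, Johns Hopkins Press.

Hartline, J., A. Johnsen, and Y. Li (2025): "Scale-Robust Auctions," arXiv:2510.21231.

Levin, D., and J. L. Smith (1994): "Equilibrium in Auctions with Entry," *American Economic Review*, 84.

Ma, J., V. Marmer, and P. Xu (2025): "Managing Procurement Auction Failure: Bid Requirements or Reserve Prices?" arXiv:2503.03996.

Marmer, V., A. Shneyerov, and P. Xu (2013): "What Model for Entry in First-Price Auctions? A Nonparametric Approach," *Journal of Econometrics*, 176.

Myerson, R. B. (1981): "Optimal Auction Design," *Mathematics of Operations Research*, 6.

Palazzotto, S., and A. Cristi (2026): "At What Cost? (In)efficiency in First-Price Procurement Auctions," arXiv:2611.03386.

Samuelson, W. F. (1985): "Competitive Bidding with Entry Costs," *Economics Letters*, 17.

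Varian, H. R. (1994): "A Solution to the Problem of Externalities When Agents Are Well-Informed," *American Economic Review*, 84.

Walker, M. (1981): "A Simple Incentive Compatible Scheme for Attaining Lindahl Allocations," *Econometrica*, 49.

Weitzman, M. L. (1974): "Prices vs. Quantities," *Review of Economic Studies*, 41.

Weyl, E. G., and A. L. Zhang (2022): "Depreciating Licenses," *American Economic Journal: Economic Policy*, 14.
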